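# Admissibility of Rao's score test and a Stein phenomenon for tests on correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score tests on the correlation matrix of a $p$-variate normal distribution, like their classical competitors, are invariant under changes of origin and scale and are justified asymptotically. We ask whether such tests can be improved uniformly at a fixed sample size $n$. For complete uncorrelatedness against all alternatives, we give a sufficient condition for an invariant test to be admissible among all tests and, when $n>p$, an almost identical necessary condition. Rao's score test of this hypothesis is admissible for all $n$ and $p$. In contrast, when $n>p$, the nontrivial tests based on the largest absolute correlation ($p\ge3$) and on the largest eigenvalue ($p\ge4$) are beaten at every alternative by a test of the same size. For restricted alternatives and $n>p$, invariance itself conflicts with admissibility. We find all pairs of correlation matrices and all sizes for which the best invariant test of one matrix against the other is admissible; this requires the test to depend on a single sample correlation. For uncorrelatedness against positive equicorrelation, no nontrivial invariant test is admissible if $p\ge3$. Among tests that depend only on the sample covariance matrix, the same holds if $p\ge4$. Both thresholds are exact.

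## 1 Introduction

In a test on the correlation matrix of a normal distribution, the means and the variances are nuisance parameters. Martín and Almaraz (2026) obtained explicit Rao's score statistics, and robust versions of them, for a specified correlation matrix, for equicorrelation and for complete uncorrelatedness. In the last case the classical statistic is $n\sum_{i<j}r_{ij}^2$, which is also that of Breusch and Pagan (1980) and Schott (2005). Its usual competitors are the determinant of the sample correlation matrix (Bartlett, 1954), its largest absolute off-diagonal entry (Jiang, 2004), its largest eigenvalue (Bao et al., 2012) and the sum of its off-diagonal entries (Pesaran, 2021).

The optimality results that we know for the score test are asymptotic; see Leung and Shao (2019) and Hansen et al. (2026). At a fixed sample size the first question is admissibility, that is, whether another test is never worse and sometimes better. Kiefer and Schwartz (1965) proved that the likelihood ratio test of independence is admissible, and we know of no such result for the other tests. The convexity condition of Matthes and Truax (1967) does not separate them, because all their acceptance regions are convex sets of correlation matrices. Neither does the limiting Gaussian shift problem, where every closed convex acceptance region is admissible (Birnbaum, 1955; Stein, 1956).

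A second question concerns the step that all these tests share, the removal of the nuisance parameters by invariance. Under moment conditions, a best invariant test is admissible when the nuisance parameter is a location in one dimension (Lehmann and Stein, 1953) or in two (Brown and Fox, 1974). Portnoy and Stein (1971) constructed a location problem in three or more dimensions where it is not. We show that such a failure is the rule when one normal correlation matrix is tested against another.

This paper proves three theorems. Theorem 1 concerns complete uncorrelatedness against all alternatives and uses explicit classes of statistics indexed by a real order $\nu$. A test given by a statistic of order $\nu<n-1$ is admissible among all tests. If $n>p$, an invariant test that is not given by a statistic of order $n-1$ can be strictly improved at every alternative. This shows that Rao's score test is admissible and that several of its competitors are not. For $n>p$, Theorem 2 decides the admissibility of the best invariant test of $R=R_0$ against $R=R_1$ for every pair of matrices and every size in $(0,1)$. Also for $n>p$, Theorem 3 finds the exact dimension from which every nontrivial invariant test of uncorrelatedness against positive equicorrelation is inadmissible.

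Several tools are adapted from earlier work. The sufficient condition uses the priors of Kiefer and Schwartz (1965), including their way of making the sample mean uninformative. The necessary condition has the form of the complete classes of Marden (1981) and Brown and Marden (1989). The improved tests of Theorems 2 and 3 use the sample means in the spirit of Stein (1964), or the vector field of James and Stein (1961). In estimation, inadmissibility caused by nuisance coordinates was studied by Berger (1976). Our limiting arguments for admissibility follow Blyth (1951) and Brown (1971).

Section 2 fixes the notation and states four lemmas. Section 3 treats the three testing problems, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Preliminary results

### 2.1 Notation

Let $X_1,\dots,X_n$ be independent $\mathcal N_p(\mu,\Sigma)$ vectors, with $n,p\ge2$, $\mu$ unknown, and $\Sigma$ unknown and positive definite with correlation matrix $R$. Put
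$$m=n-1,\qquad S=\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)^\top,$$
and let $C=(r_{ij})$ be the sample correlation matrix. We regard the set $\mathcal C$ of positive definite correlation matrices as an open convex subset of $\mathbb R^{p(p-1)/2}$. When $n>p$ and $R=I$, the matrix $C$ has the positive continuous density $f(C)\propto|C|^{(m-p-1)/2}$ on $\mathcal C$.

By sufficiency, a test is a measurable function of $(\bar X,S)$ with values in $[0,1]$. It is *invariant* if it depends only on $C$. Any test on the raw data that is unaffected by the origin and scale of each variable has the same power function as an invariant test, since the law of the standardized data given $(\bar X,S)$ depends only on $C$.

A test $\psi$ is *at least as good as* $\varphi$ if $E\psi\le E\varphi$ at every point of the null hypothesis and $E\psi\ge E\varphi$ at every point of the alternative. The test $\varphi$ is *admissible* if equality then holds at all these points. Unless otherwise stated, $\psi$ ranges over all tests.

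Write
$$\Sigma^{-1}=D(I-\Gamma)D,$$
where $D=\operatorname{diag}(d_1,\dots,d_p)$, $d_j>0$, and $\Gamma=(\gamma_{ij})$ has zero diagonal. The $\gamma_{ij}$ are the partial correlations. The matrices $\Gamma$ and $R$ determine each other, and $\Gamma=0$ corresponds to $R=I$. Define
$$t_j=d_jS_{jj}^{1/2},\qquad Q_\Gamma(t,C)=\sum_{i<j}\gamma_{ij}r_{ij}t_it_j,\qquad t^k=\prod_jt_j^{k_j}.$$

For $\nu\in(0,\infty)^p$, the symbol $E_\nu$ denotes expectation over independent $t_j\sim\chi_{\nu_j}$, with $C$ held fixed. A scalar $\nu$ stands for a vector with equal entries. Finally,
$$F_\nu(\Gamma,C)=E_\nu\exp Q_\Gamma(t,C).$$

### 2.2 Basic results

**Lemma 1.** (a) *Consider the law under which $t_1,\dots,t_p,C$ are independent, $t_j\sim\chi_m$, and $C$ is distributed as for $R=I$. With respect to it, the law of $(t,C)$ has density $|I-\Gamma|^{m/2}\exp Q_\Gamma(t,C)$.*

(b) *If $I-\Gamma\succeq0$ and $\lambda$ is the smallest eigenvalue of $C$, then $Q_\Gamma(t,C)\le(1-\lambda)\|t\|^2/2$.*

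(c) *For such $\Gamma$, the function $F_\nu(\Gamma,C)$ is analytic in $C\in\mathcal C$ and in $\nu$, and may be differentiated under the expectation. It is continuous as some of the $\nu_j$ tend to zero, with $\chi_0$ the point mass at zero.*

The bound in (b) is uniform in $\Gamma$. Hence, on compact subsets of $\mathcal C$, the alternatives behave as a compact family even when $R$ approaches a singular matrix. The next lemma exploits this.

**Lemma 2.** *Let $n>p$ and let $\varphi$ be an invariant test. Let $u_1,\dots,u_l$ be linearly independent continuous functions on $\mathcal C$. Let $H_\omega(C)$ be continuous on $\Omega\times\mathcal C$, with $\Omega$ a compact metric space. At least one of the following holds.*

(a) *There is an invariant test $\varphi+\delta$, with $\delta=0$ outside a compact subset of $\mathcal C$, such that $\int\delta u_if=0$ for all $i$ and $\int\delta H_\omega f>0$ for all $\omega$.*

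(b) *There are numbers $a_i$ and a finite measure $\pi\ge0$, not all zero, such that, with $G=\sum a_iu_i+\int H_\omega\,d\pi$, we have $\varphi=1$ a.e. on $\{G>0\}$ and $\varphi=0$ a.e. on $\{G<0\}$.*

The vector $t$ is not observable. Nevertheless, the sample means provide an observable weight that acts almost as $t^k$, uniformly in the parameters.

**Lemma 3.** *For $k\in[0,1/(4p)]^p$ and $\eta>0$, let*
$$g_\eta=\min\Big\{1,\ \eta\prod_j\big(S_{jj}/(n\bar X_j^2)\big)^{k_j/2}\Big\}.$$
*There are an absolute constant $K_0$ and a number $v=v(\mu,\Sigma,k)>0$ such that*
$$\eta v\,(t^k-K_0\eta\,t^{2k})\le E[g_\eta\mid S]\le\eta v\,t^k .$$

The last lemma refines the classical monotone likelihood ratio property of the sample correlation coefficient. For $z\in(0,\infty)^2$ and $y,y'<1$, put $t'_j=z_j/t_j$ and
$$W_z(y,y')=\int_{(0,\infty)^2}\exp\Big\{-\frac{\|t\|^2+\|t'\|^2}{2}+yt_1t_2+y't_1't_2'\Big\}\frac{dt_1\,dt_2}{t_1t_2}.$$
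Let also $\Phi_{\nu_1,\nu_2}(y)=E_{(\nu_1,\nu_2)}\exp(yt_1t_2)$.

**Lemma 4.** *If $-1<\rho_0<\rho_1<1$ and $-1<r_0<r<1$, then for every $z$*
$$W_z(\rho_1r,\rho_0r_0)>W_z(\rho_0r,\rho_1r_0).\tag{1}$$
*In particular, $\Phi_{m,m}(\rho_1r)/\Phi_{m,m}(\rho_0r)$ is strictly increasing in $r$.*

## 3 Main results

### 3.1 Testing complete uncorrelatedness

Consider
$$H_0:R=I\qquad\text{against}\qquad H_1:R\ne I.\tag{2}$$

Let $\Omega$ be the compact set of pairs $(s,U)$ such that $s\ge0$, $U$ is symmetric with zero diagonal, $\sum_{i<j}u_{ij}^2=1$ and $I-sU\succeq0$. Put
$$h(s,x)=\frac{e^{sx}-1-sx}{s^2},\qquad h(0,x)=\frac{x^2}{2}.$$
A *Bayes function of order $\nu>0$* is a function of the form
$$G(C)=a+\sum_{i<j}b_{ij}r_{ij}+\int_\Omega E_\nu\,h\big(s,Q_U(t,C)\big)\,\pi(ds,dU),\tag{3}$$
where $a$ and the $b_{ij}$ are real and $\pi\ge0$ is a finite measure. It is analytic on $\mathcal C$, and may equal $+\infty$ at singular matrices.

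**Theorem 1.** *The following statements hold for problem* (2).

(i) *For any $n,p\ge2$, if $G$ is a Bayes function of order $\nu<n-1$, then the test that rejects when $G(C)>0$ is admissible among all tests.*

(ii) *Let $n>p$, and let $\varphi$ be an invariant test that is not a.e. equal to $1\{G>0\}$ for any Bayes function $G$ of order $n-1$. Then some invariant test has the same size as $\varphi$ and strictly greater power at every $R\neq I$.*

In particular, a rejection region that is admissible among invariant tests at one sample size $n>p$ is admissible among all tests at every larger sample size.

**Corollary 1.** *Rao's score test, which rejects when $n\sum_{i<j}r_{ij}^2>c$, is admissible for* (2) *for all $n,p\ge2$ and all $c$.*

**Corollary 2.** *Let $n>p\ge3$, and consider the test of* (2) *that rejects when $T(C)>c$. In each of the following cases, some invariant test has the same size and strictly greater power at every $R\ne I$.*

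(a) *$T=\max_{i<j}|r_{ij}|$, with $0<c<1$.*

(b) *$T$ is the largest eigenvalue of $C$, with $p\ge4$ and $1<c<p$.*

(c) *$T=|\sum_{i<j}r_{ij}|$, with $0<c<p/2$.*

(d) *$T=\sum_{i<j}|r_{ij}|^q$, with $1\le q<\infty$, $q\ne2$ and $0<c<(p-1)(p-2)/2$.*

*Remark 1.* Cases (a) and (b) cover all sizes in $(0,1)$. In (c), the condition says that the test can reject in both tails. Within the stated ranges of critical values, Rao's score test is the only admissible test based on an $\ell_q$ norm of the sample correlations, $1\le q\le\infty$. The test that improves on the maximum in (a) does so even when only one correlation is nonzero.

*Remark 2.* Splitting the Gaussian integral into orthants gives
$$|C|^{-1/2}=2^{-p}\sum_{\epsilon\in\{-1,1\}^p}F_1(I-\epsilon\epsilon^\top,C),$$
which is a Bayes function of order one. Thus Theorem 1 also recovers the admissibility of the likelihood ratio test for $n>p$.

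### 3.2 Testing a specified correlation matrix against another

For distinct $R_0,R_1\in\mathcal C$, with partial correlation matrices $\Gamma_0,\Gamma_1$, consider
$$H_0:R=R_0\qquad\text{against}\qquad H_1:R=R_1.\tag{4}$$
By Lemma 1, the uniformly most powerful invariant test rejects for large values of $F_m(\Gamma_1,C)/F_m(\Gamma_0,C)$.

**Theorem 2.** *Let $n>p$ and $0<\alpha<1$. The uniformly most powerful invariant test of size $\alpha$ for* (4) *is admissible if and only if $\Gamma_0$ and $\Gamma_1$ differ at exactly one pair $\{i,j\}$ and one of the following holds.*

(a) *The variables $i$ and $j$ are uncorrelated with all the others under both hypotheses.*

(b) *The size $\alpha$ is the null probability of the event $(\gamma_{1,ij}-\gamma_{0,ij})r_{ij}>0$, so that the test uses only the sign of $r_{ij}$.*

*In every other case, some test has strictly smaller error probabilities of both kinds for all means and variances.*

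*Remark 3.* For $p=2$, condition (a) always holds. If at least two partial correlations differ, no invariant test of size in $(0,1)$ is admissible for (4). The proof shows why. By Lemma 3, the boundary of the rejection region would have to be a level set of the likelihood ratio not only for $m$ degrees of freedom, but for every choice of the degrees of freedom $\nu_1,\dots,\nu_p$.

### 3.3 Testing uncorrelatedness against equicorrelation

Let $R(\rho)=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$, and consider
$$H_0:R=I\qquad\text{against}\qquad H_1:R=R(\rho)\ \text{ for some }0<\rho<1.\tag{5}$$
The one-sided Rao's score test rejects for large values of $\sum_{i<j}r_{ij}$. It is the one-sided form of the test of Pesaran (2021), and by Lemma 1 it is locally most powerful among invariant tests.

**Theorem 3.** *Let $n>p$, and let $\varphi$ be any invariant test for* (5) *of size $\alpha\in(0,1)$.*

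(i) *If $p\ge3$, some test has rejection probability $\alpha$ at every point of $H_0$ and strictly greater power than $\varphi$ at every point of $H_1$.*

(ii) *If $p\ge4$, that test can be chosen to depend only on $S$.*

(iii) *Both thresholds are exact. The one-sided Rao's score test of size $\alpha$ is admissible if $p=2$, and it is admissible among tests that depend only on $S$ if $p=3$.*

*Remark 4.* In (ii), the boundary of the rejection region is tilted by the James–Stein field $\xi/(a^2+\|\xi\|^2)$, where $\xi$ is the centred vector of logarithms of the sample standard deviations. This vector lies in a space of dimension $p-1$, so the threshold $p=4$ corresponds to Stein's dimension three.

## 4 Discussion

Theorem 1 gives a finite-sample justification of the score test of complete uncorrelatedness, valid also for $p\ge n$. When $n>p$, several competitors with convex acceptance regions lack this justification. Theorems 2 and 3 show that, against the restricted alternatives considered, the sample means and variances can improve a test on correlations uniformly, although nothing is known about their population values.

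We have not quantified the gains in power, and they may be small. The improved tests may be randomized. Those of Theorems 2 and 3 may depend on the origin or on the units of measurement, as Stein's estimators do. All comparisons are made under exact normality, so they say nothing about protection against outliers, which is the purpose of the robust tests of Martín and Almaraz (2026).

Three questions remain open. Theorem 1 does not decide the tests that have a Bayes function of order $n-1$ but none of smaller order. The negative results are not proved for $n\le p$. Finally, we do not know whether the score tests of a specified $R_0\ne I$, or of equicorrelation with unknown coefficient, are admissible against the unrestricted alternative.

## References

Bao, Z., Pan, G. and Zhou, W. (2012). Tracy–Widom law for the extreme eigenvalues of sample correlation matrices. *Electronic Journal of Probability*, **17**, no. 88.

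Bartlett, M. S. (1954). A note on the multiplying factors for various $\chi^2$ approximations. *Journal of the Royal Statistical Society, Series B*, **16**, 296–298.

Berger, J. O. (1976). Inadmissibility results for generalized Bayes estimators of coordinates of a location vector. *Annals of Statistics*, **4**, 302–333.

Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Annals of Mathematical Statistics*, **26**, 21–36.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics*, **22**, 22–42.

Breusch, T. S. and Pagan, A. R. (1980). The Lagrange multiplier test and its applications to model specification in econometrics. *Review of Economic Studies*, **47**, 239–253.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, **42**, 855–903.

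Brown, L. D. and Fox, M. (1974). Admissibility of procedures in two-dimensional location parameter problems. *Annals of Statistics*, **2**, 248–266.

Brown, L. D. and Marden, J. I. (1989). Complete class results for hypothesis testing problems with simple null hypotheses. *Annals of Statistics*, **17**, 209–235.

Hansen, P. R., Ploberger, W. and Tong, C. (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium*, **1**, 361–379.

Jiang, T. (2004). The asymptotic distributions of the largest entries of sample correlation matrices. *Annals of Applied Probability*, **14**, 865–880.

Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Annals of Mathematical Statistics*, **36**, 747–770.

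Lehmann, E. L. and Stein, C. (1953). The admissibility of certain invariant statistical tests involving a translation parameter. *Annals of Mathematical Statistics*, **24**, 473–479.

Leung, D. and Shao, Q.-M. (2019). Asymptotic power of Rao's score test for independence in high dimensions. *Bernoulli*, **25**, 241–263.

Marden, J. I. (1981). Invariant tests on covariance matrices. *Annals of Statistics*, **9**, 1258–1266.

Martín, N. and Almaraz, E. (2026). Rao's score tests on correlation matrices. arXiv:2012.14238 (first version by N. Martín, 2020).

Matthes, T. K. and Truax, D. R. (1967). Tests of composite hypotheses for the multivariate exponential family. *Annals of Mathematical Statistics*, **38**, 681–697.

Pesaran, M. H. (2021). General diagnostic tests for cross-sectional dependence in panels. *Empirical Economics*, **60**, 13–50.

Portnoy, S. and Stein, C. (1971). Inadmissibility of the best invariant test in three or more dimensions. *Annals of Mathematical Statistics*, **42**, 799–801.

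Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, **34**, 335–343.

Schott, J. R. (2005). Testing for complete independence in high dimensions. *Biometrika*, **92**, 951–956.

Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. *Annals of Mathematical Statistics*, **27**, 616–623.

Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Annals of the Institute of Statistical Mathematics*, **16**, 155–160.

## Appendix A: Proofs

The letter $K$ denotes a positive constant that may change from line to line. We use the following device of Kiefer and Schwartz (1965) several times. If $\Sigma\preceq A^2I$ and $\mu$ has the prior $\mathcal N_p(0,(A^2I-\Sigma)/n)$, then marginally
$$\bar X\sim\mathcal N_p(0,A^2I/n),\quad\text{independently of }S.\tag{6}$$

### A.1 Proof of Lemma 1

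The law of $S$ under the precision matrix $D(I-\Gamma)D$ has density
$$|I-\Gamma|^{m/2}\exp\{\operatorname{trace}(D\Gamma DS)/2\}$$
with respect to its law under the precision matrix $D^2$. Under the latter, the centred data columns are independent spherical Gaussian vectors in a space of dimension $m$, so their lengths and directions are independent. This proves (a).

By Schur's product theorem, the entrywise product $(I-\Gamma)\circ(C-\lambda I)$ is positive semidefinite. Hence
$$\|t\|^2-2Q_\Gamma=t^\top\{(I-\Gamma)\circ C\}t\ge\lambda\|t\|^2,$$
which is (b).

Since $|\gamma_{ij}|\le1$, the bound $|e^{Q_\Gamma}|\le\exp\{(1-\lambda/2)\|t\|^2/2\}$ holds on a complex neighbourhood of $C\in\mathcal C$, uniformly in $\Gamma$. Moreover,
$$E_\nu\exp\{(1-\lambda')\|t\|^2/2\}=(\lambda')^{-\sum_j\nu_j/2}\qquad(\lambda'>0).$$
These two facts give the domination and uniform integrability needed for (c).

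They apply equally to the integrand of (3), because $h(s,x)=x^2\int_0^1(1-w)e^{wsx}dw$. Thus that integrand is continuous on $\Omega\times\mathcal C$, and Bayes functions are analytic on $\mathcal C$. ∎

### A.2 Proof of Lemma 2

Let $\mathcal D$ be the convex set of functions $\delta$ that vanish outside a compact subset of $\mathcal C$ and satisfy $0\le\varphi+\delta\le1$. It contains $0$, and it contains $(1-\varphi)1_B$ and $-\varphi1_B$ for every compact $B\subset\mathcal C$.

Let $\mathcal E$ be the Banach space of continuous functions on $\Omega$. Let $\mathcal K\subset\mathbb R^l\times\mathcal E$ be the convex set of points
$$\Big(\big(\textstyle\int\delta u_if\big)_{i\le l},\ \ \omega\mapsto\int\delta H_\omega f-g(\omega)\Big),\qquad\delta\in\mathcal D,\quad g\in\mathcal E,\quad g>0.$$
If (a) fails, then $0\notin\mathcal K$.

The projection of $\mathcal K$ on $\mathbb R^l$ contains zero. It lies in no hyperplane, since otherwise some nontrivial combination of the $u_if$ would integrate to zero over every compact $B$. So it contains a nondegenerate simplex. For large $K$, the product of this simplex with $\{g\in\mathcal E:g<-K\}$ lies in $\mathcal K$. Hence $\mathcal K$ has interior points.

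By the Hahn–Banach and Riesz theorems, some nonzero functional $(a,\pi)$ is nonpositive on $\mathcal K$. Since $g>0$ is arbitrary, $\pi\ge0$. Letting $g\to0$ gives $\int\delta Gf\le0$ for all $\delta\in\mathcal D$. Now take $\delta=(1-\varphi)1_B$ with $B\subset\{G>0\}$, and $\delta=-\varphi1_B$ with $B\subset\{G<0\}$. This gives (b). ∎

### A.3 Proof of Lemma 3

Let $\sigma_j^2=\Sigma_{jj}$ and $Z_j=\sqrt n\,\bar X_j/\sigma_j\sim\mathcal N(\lambda_j,1)$. Then $g_\eta=\min\{1,\eta t^kY\}$, where $Y=\prod_j|d_j\sigma_jZ_j|^{-k_j}$ is independent of $S$. Put
$$v=EY,\qquad v_0=\prod_j\{d_j\sigma_j(1+|\lambda_j|)\}^{-k_j}.$$
We have $v_0\le1$, because $d_j\sigma_j\ge1$. Jensen's inequality gives $v\ge\exp E\log Y\ge v_0$.

There is an absolute constant $K_0\ge1$ such that $E|Z_j|^{-1/2}\le K_0(1+|\lambda_j|)^{-1/2}$. Since $\sum_j4k_j\le1$, Hölder's inequality gives
$$EY^2\le\prod_j(d_j\sigma_j)^{-2k_j}\big(E|Z_j|^{-1/2}\big)^{4k_j}\le K_0v_0^2\le K_0v.$$
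The lemma follows from $x-x^2\le\min\{1,x\}\le x$. ∎

### A.4 Proof of Lemma 4

The function $W_z$ is symmetric, convex and strictly increasing in each argument. Put $P=(\rho_1r,\rho_0r_0)$ and $P'=(\rho_0r,\rho_1r_0)$. The sum of the entries of $P$ exceeds that of $P'$ by $(\rho_1-\rho_0)(r-r_0)>0$.

Suppose first that $\max P\ge\max P'$. Lower the smaller entry of $P$ until the sums agree; this strictly decreases $W_z$. Then $P'$ is a convex combination of the new pair and its transposition, so (1) holds.

Suppose now that $\max P<\max P'$. If $\rho_1r_0>\max P$, then $\rho_1<0<r_0$. If $\rho_0r>\max P$, then $r<0<\rho_0$. In either case all four entries are negative.

Write $y=-e^{w}$ and $y'=-e^{w'}$. The integrand of $W_z$ is jointly log-concave in $(w,w',\log t_1,\log t_2)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $W_z$ is log-concave in $(w,w')$.

On a line where $w+w'$ is constant, $W_z$ is therefore an even, analytic, log-concave function of $w-w'$, and it tends to zero at infinity. Hence it is strictly decreasing in $|w-w'|$. The pairs $P$ and $P'$ lie on the same such line, because the products of their entries agree. The pair $P'$ has the larger value of $|w-w'|$, because it contains the entry closest to zero. This proves (1).

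Finally, $\int W_z(y,y')(z_1z_2)^{m-1}dz$ is a constant multiple of $\Phi_{m,m}(y)\Phi_{m,m}(y')$, which gives the last assertion. ∎

### A.5 Proof of Theorem 1

(i) Let $\varphi=1\{G>0\}$, and let $\varphi+\delta$ be at least as good as $\varphi$. By continuity, $E_{\mu,\Sigma}\delta\ge0$ for all $(\mu,\Sigma)$, with equality when $\Sigma$ is diagonal.

Let $E_*$ denote expectation under $\mu=0$, $\Sigma=I$. For $B\succeq0$, apply (6) with $A=1$ and $\Sigma=(I+B)^{-1}$. This gives
$$E_*\big[\delta\,e^{-\operatorname{trace}(BS)/2}\big]\ge0,$$
with equality when $B$ is diagonal.

Fix $d\in(0,\infty)^p$, put $t_j=d_jS_{jj}^{1/2}$, and take $B=D(I-sU)D$. The function
$$s\mapsto E_*\big[\delta e^{-\|t\|^2/2}e^{sQ_U}\big]$$
is nonnegative whenever $I-sU\succeq0$, in particular near $s=0$, where it is smooth. It vanishes at $s=0$, so there its first derivative is zero and its second derivative is nonnegative. Therefore
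$$E_*\big[\delta e^{-\|t\|^2/2}\big]=0,\qquad E_*\big[\delta e^{-\|t\|^2/2}r_{ij}t_it_j\big]=0,\qquad E_*\big[\delta e^{-\|t\|^2/2}h(s,Q_U)\big]\ge0\tag{7}$$
for all $i<j$ and all $(s,U)\in\Omega$. The last expectation is finite, since $0\le e^{-\|t\|^2/2}h(s,Q_U)\le Q_U^2/2$ by Lemma 1(b).

We integrate (7) over $d$ with weight $\prod_jd_j^{\nu-1}$. For fixed $S$, a change of variables turns $e^{-\|t\|^2/2}g(t,C)$ into a fixed positive multiple of $w(S)E_\nu g(t,C)$, where
$$w(S)=\prod_jS_{jj}^{-\nu/2}.$$
Since $\nu<m$, we have $E_*w<\infty$. By Fubini's theorem,
$$E_*[\delta w]=0,\qquad E_*[\delta wr_{ij}]=0.$$

Let $H\ge0$ be the integral term of (3). Tonelli's theorem, applied to the last relation in (7), gives
$$E_*[\delta^+wH]\ge E_*[\delta^-wH].$$
The left side is finite, because $\delta^+=0$ where $G>0$ and $H$ is bounded where $G\le0$. Hence $E_*[\delta wG]\ge0$.

On the other hand, $\delta G\le0$ everywhere. So $\delta=0$ almost surely on $\{G\ne0\}$. On $\{G=0\}$ we have $\delta\ge0$, and $E_*[\delta w]=0$ then gives $\delta=0$ there too. All laws of the model are mutually absolutely continuous, so $\varphi$ is admissible.

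(ii) Apply Lemma 2 with the functions $1$ and $r_{ij}$, and with $H_{s,U}=E_mh(s,Q_U)$.

In case (b) we obtain a Bayes function $G$ of order $m$. Its second derivative in the direction $V=(v_{ij})$ is
$$\int_\Omega E_m\Big[e^{sQ_U}\Big(\sum_{i<j}u_{ij}v_{ij}t_it_j\Big)^2\Big]\,d\pi.\tag{8}$$
If $\pi\neq0$, this is positive in some coordinate direction. If $\pi=0$, then $G$ is affine and nonzero. In both cases the analytic function $G$ vanishes only on a null set. So $\varphi=1\{G>0\}$ a.e., contrary to the assumption.

Therefore case (a) holds, and $\varphi+\delta$ has the same size as $\varphi$. By Lemma 1, its gain in power at $\Gamma=sU\ne0$ is
$$|I-\Gamma|^{m/2}\int\delta\,F_m(\Gamma,\cdot)\,f=|I-\Gamma|^{m/2}s^2\int\delta H_{s,U}f>0.\qquad∎$$

### A.6 Proof of Corollaries 1 and 2

If $U$ has the single nonzero pair $u_{ij}=u_{ji}=1$, then $E_\nu h(0,Q_U)=\nu^2r_{ij}^2/2$. Hence $n\sum_{i<j}r_{ij}^2-c$ is a Bayes function of every order, and Corollary 1 follows from Theorem 1(i).

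For Corollary 2, suppose that $1\{T>c\}=1\{G>0\}$ a.e. for a Bayes function $G$ of order $m$. By Theorem 1(ii), it suffices to reach a contradiction.

The function $G$ is not identically zero, so it has the sign of $T-c$ a.e. It vanishes on $\{T=c\}\cap\mathcal C$, because $T$ is strictly increasing along the ray from $I$ through any point of that set.

Average $G$ over permutations of the variables and, except in case (c), over changes of their signs. The result is a Bayes function with the same properties. If now $\pi\ne0$, then $\pi\{u_{ij}\ne0\}>0$ for every pair. The monomials $t_it_j$ are linearly independent, so by (8) the Hessian of $G$ is positive definite on $\mathcal C$. Thus $G$ is either affine or has positive definite Hessian.

In cases (a), (b) and (d), the averaging has removed the linear term. An affine $G$ would then be constant, which is impossible. So the Hessian is positive definite, and $\{T=c\}\cap\mathcal C$ contains no segment.

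(a) The matrices with $r_{23}=c$, $|r_{12}|$ small and all other correlations zero form such a segment.

(b) Let $C=R(\rho)$ with $1+(p-1)\rho=c$. Let $V$ be symmetric with $v_{12}=v_{34}=1$, $v_{13}=v_{24}=-1$ and zeros elsewhere. Since $V\mathbf 1=0$ and the largest eigenvalue of $C$ is simple, $T(C+xV)=c$ for small $|x|$. This is again a segment.

(c) The set $\{T=c\}\cap\mathcal C$ consists of nonempty open pieces of two parallel hyperplanes. It contains segments, so $G$ is affine. An affine function that vanishes on both pieces is zero, which is a contradiction.

(d) Choose $C\in\mathcal C$ with $T(C)=c$, with $r_{1j}=0$ for all $j>1$, and with all other correlations equal and positive. The bound on $c$ makes this possible. Let $C_x$ be $C$ with $r_{12}$ replaced by $x$.

Then $C_x-I=(1+\epsilon_x)(C'_x-I)$, where $T(C'_x)=c$ and $\epsilon_x\sim|x|^q/(qc)$ as $x\to0$. By strict convexity, the derivative of $\lambda\mapsto G(I+\lambda(C-I))$ at $\lambda=1$ is positive. Hence $G(C_x)\sim K|x|^q$.

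But $G(C_x)=a_1x+a_2x^2+O(x^3)$ with $a_2>0$. Positivity for both signs of $x$ forces $a_1=0$, and then $q=2$, which is a contradiction. ∎

### A.7 Proof of Theorem 2

Put $L_\nu(C)=F_\nu(\Gamma_1,C)/F_\nu(\Gamma_0,C)$. The function $L_m$ is analytic, and it is not constant because its gradient at $I$ is nonzero. So the test is $\varphi=1\{L_m>c\}$, and both $\{L_m>c\}$ and $\{L_m<c\}$ are nonempty.

Let $\mathcal B\subset\mathcal C$ be the intersection of the closures of these two sets. Since $\{L_m=c\}$ has empty interior, $\mathcal C\setminus\mathcal B$ is disconnected.

**Step 1: an improvement.** Suppose that $L_{m+k}$ is not constant on $\mathcal B$ for some $k\in(0,1/(4p))^p$. Then there are $\lambda_1>\lambda_2>0$ and two sets of positive measure: one in the acceptance region on which $L_{m+k}>\lambda_1$, and one in the rejection region on which $L_{m+k}<\lambda_2$.

Let $\delta$ be a small positive constant on the first set, a small negative constant on the second, and zero elsewhere. Let $a_\pm=\int\delta^\pm F_{m+k}(\Gamma_0,\cdot)f$, and choose the constants so that $a_+<a_-<a_+\lambda_1/\lambda_2$. Then
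$$\int\delta F_{m+k}(\Gamma_0,\cdot)f<0<\int\delta F_{m+k}(\Gamma_1,\cdot)f.$$
By Lemma 1, this says that $E[t^k\delta(C)]$ is negative under $R_0$ and positive under $R_1$.

The function $\varphi+g_\eta\delta$ is a test, and Lemma 3 gives
$$E[g_\eta\delta]=\eta v\,\{E[t^k\delta]+O(\eta)\}.$$
The law of $(t,C)$ depends only on $R$, so the error term is uniform in the means and variances. For small $\eta$, both error probabilities are therefore strictly reduced everywhere.

**Step 2: the remaining cases.** Suppose that Step 1 does not apply. By analyticity in $\nu$, the function $L_\nu$ is constant on $\mathcal B$ for every $\nu\in(0,\infty)^p$.

Fix a pair $\{i,j\}$, take $\nu_i=\nu_j=m$, and let the other entries of $\nu$ tend to zero. By Lemma 1(c),
$$\Phi_{m,m}(\gamma_{1,ij}r_{ij})\big/\Phi_{m,m}(\gamma_{0,ij}r_{ij})$$
is constant on $\mathcal B$. By Lemma 4, $r_{ij}$ is constant on $\mathcal B$ whenever $\gamma_{0,ij}\ne\gamma_{1,ij}$.

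A subset of an affine space of codimension two cannot disconnect $\mathcal C$. Neither can a proper subset of a hyperplane section of $\mathcal C$. Hence $\Gamma_0$ and $\Gamma_1$ differ at exactly one pair, say $\{1,2\}$, and
$$\mathcal B=\{C\in\mathcal C:r_{12}=r_0\}$$
for some $r_0$. The sign of $L_m-1$ is then that of $(\gamma_{1,12}-\gamma_{0,12})r_{12}$. So $r_0=0$ is case (b).

Let $r_0\ne0$, and put $y_0=\gamma_{0,12}r_0$ and $y_1=\gamma_{1,12}r_0$, which are distinct. For $l\ge3$, the derivative of $\log L_\nu$ with respect to $r_{1l}$ vanishes on $\mathcal B$. At the matrix whose only nonzero correlation is $r_{12}=r_0$, this derivative is
$$\gamma_{0,1l}\,E_\nu[t_1]\,E_\nu[t_l]\left\{\frac{\Phi_{\nu_1+1,\nu_2}(y_1)}{\Phi_{\nu_1,\nu_2}(y_1)}-\frac{\Phi_{\nu_1+1,\nu_2}(y_0)}{\Phi_{\nu_1,\nu_2}(y_0)}\right\}.$$
As $\nu_1\to0$, the expression in braces tends to $\Phi_{1,\nu_2}(y_1)-\Phi_{1,\nu_2}(y_0)$. This is nonzero, because $\Phi_{1,\nu_2}$ is strictly increasing. Thus $\gamma_{0,1l}=\gamma_{1,1l}=0$, and likewise for the pairs $\{2,l\}$. This is case (a).

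**Step 3: admissibility in case (b).** Take $\Sigma=(I-\Gamma_0)^{-1}$ under $H_0$ and $\Sigma=(I-\Gamma_1)^{-1}$ under $H_1$, and use (6) with a common large $A$. The likelihood ratio of the two marginal laws is a constant times $\exp\{(\gamma_{1,12}-\gamma_{0,12})S_{12}\}$. So $\varphi$ is the a.e. unique most powerful test of its size between them, and it is admissible.

**Step 4: admissibility in case (a).** We show that a test $\varphi+\delta$ that is at least as good as $\varphi$ has $\delta=0$ a.e.

It suffices to treat $p=2$. Indeed, we may fix the parameters of the other variables and average over their observations, which have the same law under both hypotheses. Since $\varphi$ takes only the values 0 and 1, the average of $\delta$ vanishes a.e. only if $\delta$ does.

Let the two correlations be $\rho_0<\rho_1$, after changing the sign of one variable if necessary. They equal the partial correlations, and by Lemma 4 we have $\varphi=1\{r>r_0\}$.

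Under $H_i$, give $t'=(1/d_1,1/d_2)$ the proper prior density proportional to
$$(t_1't_2')^{m-1}\exp\{-\|t'\|^2/2+\rho_{1-i}\,r_0\,t_1't_2'\}.$$
Put $z_j=S_{jj}^{1/2}=t_jt_j'$. By Lemma 1, the marginal density of $(z,r)$ under $H_i$ is a positive constant times
$$q_i(z,r)=(z_1z_2)^{m-1}\,W_z(\rho_ir,\rho_{1-i}r_0)\,f(r).$$
By Lemma 4, $q_1-q_0$ has the sign of $r-r_0$. Hence $\delta\,(q_1-q_0)=-|\delta|\,|q_1-q_0|$.

Both priors have Gaussian tails, so $\Sigma\preceq A^2I$ except with prior probability at most $Ke^{-A^2/K}$. Use (6) on this event and $|\delta|\le1$ on its complement. Since $E\delta\ge0$ under $H_1$ and $E\delta\le0$ under $H_0$, we obtain
$$\int|\delta|\,|q_1-q_0|\,e^{-n\|\bar x\|^2/(2A^2)}\,d\bar x\,dz\,dr\le KA^2e^{-A^2/K}.$$
Letting $A\to\infty$ gives $\delta=0$ a.e. ∎

### A.8 Proof of Theorem 3

All partial correlations of $R(\rho)$ equal $\tau=\rho/\{1+(p-2)\rho\}$, which lies in $(0,1/(p-1))$. For $\tau\in[0,1/(p-1)]$, put
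$$Q(t,C)=\sum_{i<j}r_{ij}t_it_j,\qquad\ell_\tau(t,C)=\frac{e^{\tau Q}-1}{\tau},\qquad\ell_0=Q.$$

Apply Lemma 2 with the constant function and $H_\tau=E_m\ell_\tau$. In case (a), an invariant test of the same size has strictly greater power at every $\rho$, which gives (i) and (ii).

So assume case (b), with $G=a+\int H_\tau\,d\pi$. Here $\pi\ne0$, because $0<\alpha<1$. The function $G$ is analytic, convex and invariant under permutations of the variables, and all its first partial derivatives are positive. Thus $\varphi=1\{G>0\}$ a.e., and $G$ takes both signs.

**Step 1: coordinates near the boundary.** Averaging a matrix where $G<0$ over permutations gives an equicorrelation matrix where $G<0$. Raising all correlations of a matrix where $G>0$ to their maximum gives an equicorrelation matrix where $G>0$. Both lie in $\mathcal C$. Hence $G(C_*)=0$ for some equicorrelation matrix $C_*\in\mathcal C$.

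Let $J\in\mathbb R^{p(p-1)/2}$ be the vector of ones. The gradient of $G$ at $C_*$ is a positive multiple of $J$. By the implicit function theorem, near $C_*$ the set $\{G=0\}$ consists of the points
$$C(y)=C_*+y+\epsilon(y)J,\qquad y\perp J,$$
where $\epsilon$ is analytic, invariant under permutations of the variables, and $O(\|y\|^2)$.

Let $\mathcal Y=\{y\perp J:\|y\|\le\varrho\}$. For small $\varrho$ and $w_0$, the points $C(y)+wJ$ with $y\in\mathcal Y$ and $|w|\le w_0$ form a compact set $\mathcal N\subset\mathcal C$. The coordinates $(y,w)$ have constant Jacobian, and $G$ has the sign of $w$.

By Lemma 1(b), on $\mathcal N$ the function $\ell_\tau$ and its first two derivatives in $C$ are bounded, uniformly in $\tau$, by
$$M(t)=K\exp\{(1-\lambda)\|t\|^2/2\}$$
for some $\lambda>0$.

**Step 2: a positive covariance.** Put $y_{j\cdot}=\sum_{l\ne j}y_{jl}$ and
$$B_j(t)=\int_{\mathcal Y}y_{j\cdot}\,\ell_\tau(t,C(y))\,dy.$$
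Then $\sum_jB_j=0$, and permuting the entries of $t$ permutes the $B_j$.

Let $\zeta(x)$ be either $\log x$ or $x^{1/(4p)}$. By symmetry,
$$E_mB_j=0,\qquad E_m[\zeta(t_l)B_j]=\kappa_\tau\big(1\{j=l\}-1/p\big),\tag{9}$$
where $\kappa_\tau=\tfrac12E_m[\{\zeta(t_1)-\zeta(t_2)\}(B_1-B_2)]$.

Expanding $\ell_\tau(t,C(y))$ to first order in $y$ gives
$$B_1-B_2=c_\varrho\Big\{e^{\tau Q(t,C_*)}(t_1-t_2)\sum_{l\ge3}t_l+O(\varrho M(t))\Big\},$$
where $c_\varrho>0$ is the integral over $\mathcal Y$ of the square of one orthonormal coordinate.

Since $p\ge3$ and $\zeta$ is strictly increasing, the leading term in braces times $\zeta(t_1)-\zeta(t_2)$ is positive a.e. Its expectation is continuous in $\tau$ on a compact interval. We can therefore fix $\varrho$ so that $\kappa_\tau\ge\kappa>0$ for all $\tau$ and both choices of $\zeta$.

**Step 3: moving the boundary.** Let $V\in\mathbb R^p$ be a function of $\bar X$ and the diagonal of $S$. Assume it is so small that $b=\sum_jV_jy_{j\cdot}$ satisfies $|b|\le w_0$ on $\mathcal Y$. Define
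$$\delta=\frac{\min_{\mathcal N}f}{f(C)}\big(1\{-b<w<0\}-1\{0<w<-b\}\big)$$
on $\mathcal N$, and $\delta=0$ elsewhere. Then $\varphi+\delta$ is a test.

For each value of $V$, the integral $\int\delta f$ is proportional to $\int_{\mathcal Y}b\,dy=0$. Under $H_0$ the matrix $C$ is independent of $V$, so the new test has rejection probability $\alpha$ throughout $H_0$.

By Lemma 1, its gain in power is a positive multiple of
$$E\int_{\mathcal Y}\int_{-b}^0\ell_\tau\big(t,C(y)+wJ\big)\,dw\,dy=\sum_jE[V_jB_j(t)]+O\big(E[\|V\|^2M(t)]\big).\tag{10}$$
In (10), the $t_j$ are independent $\chi_m$ variables, $S_{jj}=t_j^2/d_j^2$, and $\bar X$ has its true law and is independent of $t$. The error terms here and below are uniform in $\mu$, $D$ and $\tau$.

**Step 4: proof of (i).** Take $V=(\varepsilon g_\eta,0,\dots,0)$ with $k=(1/(4p),0,\dots,0)$. By Lemma 3, (9) and $g_\eta^2\le g_\eta$, the quantity (10) is at least
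$$\varepsilon\eta v\,\{\kappa(1-1/p)-K\eta-K\varepsilon\}.$$
This is positive for small $\varepsilon$ and $\eta$.

**Step 5: proof of (ii).** Let $x_j=\log S_{jj}^{1/2}$, so that $x=\theta+\log t$ with $\theta_j=-\log d_j$. Let $\xi(x)=x-\bar x\mathbf 1$, where $\bar x$ is the mean of the entries of $x$. For $a\ge1$, take
$$V(x)=\frac{\varepsilon\,\xi(x)}{N(x)},\qquad N(x)=a^2+\|\xi(x)\|^2.$$
Then $\|V\|^2\le\varepsilon^2/N$, the second derivatives of $V$ are $O(\varepsilon N^{-3/2})$, and $\sum_l\partial_lV_j=0$. Moreover,
$$\operatorname{div}V=\varepsilon\Big(\frac{p-1}{N}-\frac{2\|\xi\|^2}{N^2}\Big)\ge\frac{\varepsilon(p-3)}{N},\qquad\frac1{N(\theta+u)}\le\frac{(1+\|u\|)^2}{N(\theta)}.$$

Expand $V(\theta+\log t)$ to first order about $\theta$, and use (9) with $\zeta=\log$. The quantity (10) is at least
$$\frac{\varepsilon}{N(\theta)}\Big\{\kappa(p-3)-\frac Ka-K\varepsilon\Big\}.$$
If $p\ge4$, this is positive for large $a$ and small $\varepsilon$. The resulting test depends only on $S$.

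**Step 6: proof of (iii).** For $p=2$, the assertion follows from Step 4 of Section A.7 with $\rho_0=0$ and any $\rho_1>0$.

Let $p=3$, $T=r_{12}+r_{13}+r_{23}$ and $\varphi=1\{T>c\}$. Suppose that $\varphi+\delta(x,C)$ is at least as good as $\varphi$. By continuity, $E\delta=0$ throughout $H_0$. Completeness of the diagonal of $S$ under $H_0$ then gives $\int\delta(x,\cdot)f=0$ for a.e. $x$.

For a pair $e=\{i,j\}$, put $t_e=t_it_j$ and $b_e(x)=\int\delta(x,\cdot)\,r_ef$. The derivative of $E\delta$ at $\tau=0$ is nonnegative, so
$$\sum_eE_m[t_e\,b_e(\theta+\log t)]\ge0\qquad\text{for all }\theta.\tag{11}$$
Also $\sum_eb_e=-\Delta$, where $\Delta(x)=\int|\delta(x,\cdot)|\,|T-c|\,f$.

Under $H_0$ the statistic $T$ has a bounded density. Indeed, $T=r_{12}+(2+2r_{12})^{1/2}r'$, where $r'$ is an independent copy of $r_{12}$. Since $m\ge3$, the density of $r'$ is bounded and $E(2+2r_{12})^{-1/2}<\infty$.

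Splitting at $|T-c|=s$ gives $\int|\delta|f\le Ks+\Delta/s$ for every $s>0$. Hence $|b_e|\le K\Delta^{1/2}$.

Integrate (11) against an integrable function $g(\theta)\ge0$. Put $g_e(x)=E_m[t_eg(x-\log t)]$, and let $\bar g$ be the mean of the three $g_e$. We obtain
$$\int\Delta\bar g\le K\int\Delta^{1/2}\sum_e|g_e-\bar g|.$$
By the Cauchy–Schwarz inequality, with $0/0=0$,
$$\int\Delta\bar g\le K\sum_{e,e'}\int\frac{(g_e-g_{e'})^2}{\bar g}.\tag{12}$$

Take $g(\theta)=e^{-\bar\theta^2}u(\xi(\theta))^2$, where $u$ is a compactly supported Lipschitz function on the plane $\mathbf 1^\perp$. Since the entries of $t$ are exchangeable, $g_{e'}(x)=E_m[t_eg(x-\log\tilde t)]$ for a permutation $\tilde t$ of $t$. The vectors $x-\log t$ and $x-\log\tilde t$ have the same mean $\bar x'$.

Let $u_1$ and $u_2$ be the values of $u\circ\xi$ at these two vectors. The Cauchy–Schwarz inequality gives
$$(g_e-g_{e'})^2\le2(g_e+g_{e'})\,E_m\big[t_e\,e^{-\bar x'^2}(u_1-u_2)^2\big].$$
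Now use $g_e+g_{e'}\le3\bar g$ and $\int\{u(\xi+s)-u(\xi)\}^2d\xi\le\|s\|^2\int\|\nabla u\|^2$. It follows that the right side of (12) is at most $K\int\|\nabla u\|^2$.

Finally, take $u(\xi)=\min\{1,(2-\log\|\xi\|/\log A)_+\}$ and let $A\to\infty$. Then $\int\|\nabla u\|^2=2\pi/\log A\to0$, while $\bar g$ increases to a positive function. By (12), $\Delta=0$ a.e., and so $\delta=0$ a.e. ∎
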